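# FINITE ELEMENT CONVERGENCE RATES FOR NONSMOOTH MINIMAX POINTS WITHOUT TRANSVERSALITY, FOR ALMOST EVERY WEIGHT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Saddle points of $-\Delta u=f(x,u)$ with nondecreasing, discontinuous $f$ are computed by a minimax method and finite elements in [X. Yao, Math. Comp., 82 (2013), 2087-2136], without an error estimate. We prove such estimates for linear elements on quasi-uniform meshes of a convex polygon or polyhedron. We assume that $f$ is odd, subcritical and Lipschitz near $u=0$, and that $f(x,u)/u^\sigma$ is positive and nondecreasing in $u>0$ for some $\sigma>1$. The jumps of $f$ may be dense, and nothing is assumed about the free boundaries. The nonlinearity is multiplied by a random weight, which may be arbitrarily close to $1$. For almost every weight, the ground state is unique up to sign, and the discrete ground states converge with order $h$ in $H^1$ and order $h^2|\log h|^2$ in $L^2$. For almost every weight, each local minimax point with a nondegenerate peak is also approximated by discrete critical points at these rates. The main tool is a Gårding inequality which needs no linearization.

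## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded convex polygon or polyhedron. Let $H=H_0^1(\Omega)$, with inner product $\langle u,v\rangle=\int\nabla u\cdot\nabla v$ and norm $\|\cdot\|$. The $L^p(\Omega)$ norm is $|\cdot|_p$, and $K=(-\Delta)^{-1}$. Consider
$$-\Delta u=a(x)f(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$
Here $a$ is a *weight*, i.e., a measurable function with $\frac12\le a\le\frac32$. Throughout, $f(x,t)$ is a Borel function, odd in $t$, with the following properties for almost every $x$.

**(f1)** There are $1<\sigma\le p$, with $p<5$ if $n=3$, such that $f(x,t)/t^\sigma$ is positive and nondecreasing for $t>0$, and $f(x,t)\le C(t^\sigma+t^p)$ for $t>0$.

**(f2)** For some $t_0>0$, $f(x,\cdot)$ is Lipschitz on $[-t_0,t_0]$, uniformly in $x$.

These conditions hold for the example of [18],
$$f(x,t)=c\beta|x|^r|t|^{\beta-2}t\ \ (|t|\le1),\qquad f(x,t)=c\alpha|x|^r|t|^{\alpha-2}t\ \ (|t|>1),$$
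with $c>0$, $r\ge0$ and subcritical $\alpha>\beta>2$. They also allow a Cantor part, and jumps which are dense in $(t_0,\infty)$ and depend measurably on $x$.

Put $F(x,t)=\int_0^tf(x,s)\,ds$ and $\partial F(x,t)=[f(x,t-0),f(x,t+0)]$. We usually omit $x$. The functional of (1.1) is
$$J(u)=\tfrac12\|u\|^2-\int aF(u).$$
By Chang [6], its generalized gradient is $\partial J(u)=\{u-K\zeta:\zeta\in a\partial F(u)\text{ a.e.}\}$.

Let $V_h\subset H$ be the continuous piecewise linear functions on a quasi-uniform family of triangulations. Define $K_hg\in V_h$ by $\langle K_hg,v\rangle=\int gv$ for all $v\in V_h$. We set $V_0=H$ and $K_0=K$.

**Definition 1.1.** Let $h\ge0$. A function $u$ is a *critical point in $V_h$* if $u=K_h\zeta$ for some $\zeta\in a\partial F(u)$. A function $v\ne0$ is a *peak* if $J(v)=\Phi(v)$, where $\Phi(v)=\max_{s\ge0}J(sv)$. A *ground state in $V_h$* is a peak which minimizes $\Phi$ on $V_h\setminus\{0\}$. If no space is mentioned, $h=0$.

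Ground states are the first saddle points sought by the local minimax method of Li and Zhou [14]. Further saddle points are sought by maximizing over the span $[L,v]$ of $v$ and a finite dimensional space $L$, instead of over a ray. Yao and Zhou [20] extended this characterization to nonsmooth functionals. Yao [18] gave an algorithm, convergence results for it and finite element computations; see also [19]. We know of no estimate for the discretization error at these points when $f$ is as general as above.

The standard approaches do not apply. The theory of Brezzi, Rappaz and Raviart [4] needs an invertible linearization. Nochetto [15] treats discontinuous terms of the opposite sign, for which the problem is monotone. The error bounds for hemivariational inequalities in [12] use a relaxed monotonicity condition, which excludes an upward jump of $f$. With a single jump at height $1$, one could linearize under the *transversality* condition $\nabla u\ne0$ on $\{u=1\}$. But this condition can fail at stable solutions in three dimensions [2]; see [10] for recent regularity results. With dense jumps, a critical value of $u$ need not be separated from the jumps at all.

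Even for smooth $f$, the classical estimates exclude degenerate solutions. We do this by perturbing the weight. Fix functions $\psi_j\in C(\bar\Omega)$ with dense linear span and $\sum_j|\psi_j|_\infty\le\frac14$. They may be, for instance, arbitrarily small multiples of the monomials. Put
$$a_\tau=1+\sum_j\tau_j\psi_j,\qquad \tau\in T=[-1,1]^{\mathbb N},$$
and let $\mathbb P$ be the product of the uniform probability measures. Write $\delta_h=h^2|\log h|^2$.

Our main result is Theorem 4.3. For almost every $\tau$ the ground state $u=K\zeta$ is unique up to sign, and the discrete ground states $u_h=K_h\zeta_h$, with the proper sign, satisfy
$$\|u_h-u\|=O(h),\qquad |u_h-u|_2+|\zeta_h-\zeta|_1=O(\delta_h).$$
Up to the logarithms, the orders for $u_h$ are those of the Poisson equation. The bound on $\zeta_h$ controls the error of the free boundaries in measure. Only finitely many $\tau_j$ have to be random. The probability that the error constant exceeds $\lambda$ is $O(1/\lambda)$, which also gives estimates in the mean. Theorem 5.2 gives the same almost sure rates for local minimax points with $L$ of any finite dimension, provided that the peak is nondegenerate.

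We do not estimate the speed of the iteration which computes $u_h$. A prescribed weight, such as $a=1$, may belong to the exceptional null set.

The proof uses the dual functional of Toland [17], applied to discontinuous problems by Ambrosetti and Badiale [1]. Generic quadratic growth is obtained from the second derivatives of a value function, as in finite dimensional optimization [8]. This controls only finitely many moments of the error. The new step, Theorem 3.2, shows that at a minimax point finitely many moments and the dual energy control $|\zeta_h-\zeta|_1$. Pairing $L^1$ growth with a maximum norm error is an idea from bang-bang control [5], [7], where the growth rests on an assumption about the measure of level sets. Here it follows from the minimax property.

Section 2 sets up the duality and Section 3 proves the Gårding inequality. Sections 4 and 5 contain the error estimates. Before Section 5, constants never depend on $h$ or on the weight. We close this section with the standard facts that we use.

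**Proposition 1.2.**

(a) *$K$ is bounded from $L^2$ to $H^2$, and compact from $L^2$ to $C(\bar\Omega)$ and from $L^1$ to $L^2$. Its kernel satisfies $0\le K(x,y)\le C/|x-y|$. In $\Omega\times\Omega$ it is continuous off the diagonal and tends to $+\infty$ at the diagonal.*

(b) ([3]) *The operator $E_h=K-K_h$ satisfies $\int gE_hg=\|E_hg\|^2$ and*
$$h\|E_hg\|+|E_hg|_2+h^{3/2}|E_hg|_\infty\le Ch^2|g|_2 .$$

(c) *For compact $\Omega_0\subset\Omega$ and small $h$, $\sup_{\Omega_0}|E_hg|\le C(\Omega_0)\,\delta_h|g|_\infty$.*

(d) ([18, Lemma 2.2]) *If $v$ is a local maximum point of $J$ on $v+Y$ and $\dim Y<\infty$, then some element of $\partial J(v)$ is orthogonal to $Y$.*

Part (c) is the interior estimate of Schatz and Wahlbin [16], combined with (b) and the interior bound $\|Kg\|_{W^{2,\gamma}}\le C\gamma|g|_\infty$ for $\gamma=|\log h|$.

## 2. A DUAL FORM OF THE MINIMAX CHARACTERIZATION

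We call $(w,\xi)$ a *pair* if $w\in L^{p+1}(\Omega)$ and $\xi$ is a measurable selection of $a\partial F(w)$. Since $f$ is strictly increasing, $\xi$ determines $w$. Define
$$J_h^*(\xi)=\int\big(\xi w-aF(w)\big)-\tfrac12\int\xi K_h\xi,\qquad J^*=J_0^*.$$
If $u=K_h\zeta$ is a critical point in $V_h$, then $J_h^*(\zeta)=J(u)$.

For every pair, (f1) gives
$$aF(sw)\ge aF(w)+\frac{s^{\sigma+1}-1}{\sigma+1}\,\xi w,\qquad s\ge0. \tag{2.1}$$
Every ray contains a peak $v$. By Proposition 1.2(d), there is a pair $(v,\xi)$ with $\int\xi v=\|v\|^2$. The growth bound in (f1) then gives $\|v\|\ge c$, and (2.1) gives
$$J(sv)\le J(v)-c\|v\|^2(s-1)^2,\qquad s\ge0. \tag{2.2}$$
So the peak on a ray is unique, and $\|v\|^2\le CJ(v)$.

**Lemma 2.1.** *Let $(w,\xi)$ be a pair and $h\ge0$. Put $A=\int\xi w$, $B=\int\xi K_h\xi$ and $\sigma'=1+1/\sigma$. Then, for $s\ge0$,*
$$J(sK_h\xi)\le J_h^*(\xi)+A\,\frac{s^{\sigma'}-1}{\sigma'}-B\,\frac{s^2-1}{2}. \tag{2.3}$$
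*If $B\ge c_0>0$ and $|A-B|$ is small in terms of $c_0$, then*
$$J(sK_h\xi)\le J_h^*(\xi)+C(A-B)^2-c(s-1)^2. \tag{2.4}$$

*Proof.* We maximize $s\xi t-aF(t)$ over $t\in\mathbb R$. The maximum is attained at some $t=\lambda w$ with $\lambda\ge0$. By (2.1), for all $t$,
$$s\xi t-aF(t)\le\xi w-aF(w)+\frac{s^{\sigma'}-1}{\sigma'}\,\xi w .$$
Take $t=sK_h\xi$ and integrate to get (2.3). Since $1<\sigma'<2$, we have $\frac{s^2-1}2-\frac{s^{\sigma'}-1}{\sigma'}\ge c(s-1)^2$ and $|s^{\sigma'}-1|\le C(|s-1|+|s-1|^2)$. These give (2.4). $\square$

**Lemma 2.2.** *There is $h_0>0$ such that the following hold for $0\le h\le h_0$.*

(a) *Critical points in $V_h$ with $\|u\|\le R$ satisfy $|u|_\infty\le C(R)$.*

(b) *Ground states in $V_h$ exist, are critical points in $V_h$, and satisfy $c\le\|u\|\le C$. For $h=0$ they are positive or negative in $\Omega$.*

*Proof.* (a) For $h=0$ this is the usual subcritical bootstrap. Let $h>0$. If $n=2$, then $\zeta$ is bounded in $L^2$ and Proposition 1.2 applies.

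If $n=3$, interpolation between $\|E_hg\|\le Ch|g|_2$ and $\|E_hg\|\le C|g|_{6/5}$ gives $\|E_hg\|\le Ch^{1/2}|g|_{3/2}$. With the Scott-Zhang projection $I_h$ and an inverse inequality,
$$|K_hg|_\infty\le|I_hKg|_\infty+Ch^{-1/2}\|I_hE_hg\|\le C|g|_\gamma,\qquad\gamma>3/2 .$$
Since $|u|_6\le CR$, we get $|u|_\infty\le C+C|u|_\infty^{\max(p-6/\gamma,0)}$. The exponent is below $1$ for $\gamma$ near $3/2$.

(b) Testing with the projection of a fixed function shows that the infimum of $\Phi$ is bounded for small $h$. A minimizing sequence of peaks $v_j$ is therefore bounded. Its weak limit $v$ is not zero, because $\int(|v_j|^{\sigma+1}+|v_j|^{p+1})\ge c$. Since $J(sv)\le\liminf J(sv_j)$ for all $s$, the peak on the ray of $v$ is a ground state.

Let $u$ be a ground state and choose a pair $(u,\zeta)$ with $A=\|u\|^2$. Then $B-A=\|K_h\zeta-u\|^2$, and (2.3) gives
$$J(sK_h\zeta)\le J(u)-cA(s-1)^2-\tfrac12(B-A)s^2 .$$
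If $B>A$, then $\Phi(K_h\zeta)<J(u)$, which is impossible. So $u=K_h\zeta$.

For $h=0$, $|u|$ is also a ground state. It is therefore superharmonic, and hence positive. $\square$

## 3. A GÅRDING INEQUALITY WITHOUT LINEARIZATION

Let $u=K\zeta$ be a critical point and $(w,\xi)$ a pair. Write $q=\xi-\zeta$ and $D(\xi)=J^*(\xi)-J(u)$. Then
$$D(\xi)=\int\big[\xi(w-u)-aF(w)+aF(u)\big]-\tfrac12\int qKq. \tag{3.1}$$
By convexity, the bracket lies between $0$ and $q(w-u)$.

The next definition replaces the finiteness of the Morse index.

**Definition 3.1.** A critical point $u\ne0$ is *$(k,M)$-stable* if $|u|_\infty\le M$ and there are $g_1,\dots,g_k$ with $|g_i|_\infty\le M$ such that
$$D(\xi)\ge-M\sum_{i=1}^k\Big(\int g_i(w-K\xi)\Big)^2-M\Big(\int q(w-K\xi)\Big)^2$$
for all pairs with $|q|_1+|w-u|_\infty\le1/M$.

Every ground state is $(1,M)$-stable, with $g_1=\zeta$ and $M$ independent of the weight. Indeed, (2.4) gives $J(u)\le\Phi(K\xi)\le J^*(\xi)+C(A-B)^2$, and $A-B=\int(\zeta+q)(w-K\xi)$.

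Define the moments
$$\ell_N(w)=\Big(\int\psi_jF(w)\Big)_{1\le j\le N}\in\mathbb R^N .$$

**Theorem 3.2.** *Given $k$ and $M$, there are $N$, $\varepsilon>0$ and $C$ with the following property. For every weight, every $(k,M)$-stable critical point $u$ and every pair with $|w-u|_\infty\le\varepsilon$,*
$$|\xi-\zeta|_1^2\le C\Big(D(\xi)^++|w-K\xi|_1^2+|\ell_N(w)-\ell_N(u)|^2\Big).$$

*Proof.* Suppose not. Then there is a sequence of weights, stable critical points and pairs, whose index we omit, such that $|w-u|_\infty\to0$, $\theta:=|q|_1>0$, and
$$D(\xi)^++|w-K\xi|_1^2+|\ell_N(w)-\ell_N(u)|^2=o(\theta^2)\quad\text{for each }N. \tag{3.2}$$
All of $u,w,\zeta,\xi$ are uniformly bounded. We pass to subsequences freely.

*Step 1. We may assume $\theta\to0$.* Suppose $\theta\ge c$. Then $Kq=(w-u)-(w-K\xi)\to0$ in $L^1$, and hence uniformly. Choose $\lambda\to0$ so slowly that $|w-u|_\infty+|Kq|_\infty=o(\lambda)$. The function $\xi'=\zeta+\lambda q$ belongs to a pair $(w',\xi')$ with $w'$ between $u$ and $w$. By (3.1), $D(\xi')\le\lambda\int q(w'-u)=o(\lambda^2)$. The other two terms in (3.2) are also $o(\lambda^2)$. So we may replace $(w,\xi)$ by $(w',\xi')$.

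*Step 2. The functions $q^+/\theta$ and $q^-/\theta$ converge weakly to the same measure $\mu$, which has mass $\frac12$ and compact support in $\Omega$.*

We have $u\to\bar u$ uniformly. The bound $|u|_\infty\le C|u|_\infty^\sigma$ shows that $\bar u\ne0$, and (f1) gives $|\Delta\bar u|\le C|\bar u|$. By unique continuation [11], $\bar u\ne0$ almost everywhere. Let $\bar\zeta$ be the weak* limit of $\zeta/a$ in $L^\infty$. It has the sign of $\bar u$, and $|\bar\zeta|\ge f(|\bar u|/2)>0$ almost everywhere.

By (3.2) and Proposition 1.2(a), $(w-u)/\theta=K(q/\theta)+o(1)$ converges in $L^1$ to some $\phi$. By convexity,
$$\big|F(w)-F(u)-(\zeta/a)(w-u)\big|_1\le2\theta|w-u|_\infty=o(\theta).$$
So (3.2) gives $\int\psi_j\bar\zeta\phi=0$ for all $j$, and $\phi=0$. Consequently
$$|w-u|_1=o(\theta),\qquad q/\theta\to0\ \text{ in distributions}. \tag{3.3}$$
Outside the compact set $\{|\bar u|\ge t_0/2\}$, (f2) eventually gives $|q|\le C|w-u|$. So the mass of $|q|/\theta$ there tends to $0$. The claim follows.

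*Step 3. A splitting inequality.* For measurable $E\subset\Omega$, let $(w_E,\xi_E)$ equal $(w,\xi)$ on $E$ and $(u,\zeta)$ on $E^c$. This is again a pair. Put $q_E=q\chi_E$. By (3.1),
$$D(\xi)=D(\xi_E)+D(\xi_{E^c})-\int q_EKq_{E^c}. \tag{3.4}$$
We have $w_E-K\xi_E=(w-u)\chi_E-Kq_E$ and $|Kq_E|_\infty\le C\theta^{1/2}$. Let $z_i$ be the uniform limit of $Kg_i$. By (3.3), uniformly in $E$,
$$\int g_i(w_E-K\xi_E)=-\int_Eqz_i+o(\theta),\qquad\int q_E(w_E-K\xi_E)=o(\theta).$$
Moreover $\int qz_i=o(\theta)$, by Step 2. Apply Definition 3.1 to $\xi_E$ and $\xi_{E^c}$, and use (3.2) and (3.4). We obtain, uniformly in $E$,
$$-\frac1{\theta^2}\int q_EKq_{E^c}\le C\sum_{i=1}^k\Big(\frac1\theta\int_Eqz_i\Big)^2+o(1). \tag{3.5}$$

*Step 4. The measure $\mu$ has finite energy.* Take $E=\{q>0\}$ in (3.5). Then $\theta^{-2}\int q^+Kq^-\le C$. By lower semicontinuity, $\iint K\,d\mu\,d\mu<\infty$. In particular $\mu$ has no atoms.

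*Step 5. A balanced splitting.* Since $\mu\otimes\mu$ does not charge the diagonal, Fubini's theorem gives a unit vector $e$ with $(\mu\otimes\mu)\{(x-y)\cdot e=0\}=0$. So $\mu$ charges no hyperplane orthogonal to $e$.

The Hobby-Rice theorem [13] states that any $k$ nonatomic signed measures on an interval are annihilated by a function with values $\pm1$ and at most $k$ sign changes. Apply it to the images of $z_i\mu$ under $x\mapsto x\cdot e$. We get such a function $S$ on $\mathbb R$. Put $S_s(x)=S(x\cdot e-s)$ and
$$R(s)=\sum_i\Big(\int S_sz_i\,d\mu\Big)^2,\qquad I(s)=\iint K(x,y)S_s(x)S_s(y)\,d\mu\,d\mu .$$
Both functions are continuous, by dominated convergence. We have $R(0)=0$. Also $I(0)=\|K(S_0\mu)\|^2>0$, because $S_0\mu$ is a nonzero signed measure of finite energy.

Take $E=\{S_sq>0\}$ in (3.5). Then $q_E/\theta\to S_s\mu$ and $q_{E^c}/\theta\to-S_s\mu$ weakly, so the right side tends to $CR(s)$.

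For the left side, write $K(x,y)=K'(x,y)+K''(x,y)$ with both parts nonnegative. We take $K'$ bounded and continuous, and $K''$ supported in $\{|x-y|\le\eta\}$. The contribution of $K'$ tends to $\iint K'S_sS_s\,d\mu\,d\mu$. To treat $K''$, note that
$$-q_E(x)q_{E^c}(y)=S_s(x)S_s(y)\,|q_E(x)|\,|q_{E^c}(y)| .$$
This is negative only if $S_s(x)\ne S_s(y)$. For fixed $x$ and $y$, the set of such $s$ has measure at most $k|x-y|$. Since $|x-y|K(x,y)\le C$, the negative part of the contribution of $K''$, integrated in $s$, is at most
$$\frac{C}{\theta^2}\iint_{|x-y|\le\eta}|q(x)||q(y)|\,dx\,dy .$$
The upper limit of this expression is at most $C(\mu\otimes\mu)\{|x-y|\le\eta\}$, which tends to $0$ with $\eta$.

Now integrate (3.5) over $|s|\le s_0$, pass to the limit along the sequence, and let $\eta\to0$. We get
$$\int_{-s_0}^{s_0}I(s)\,ds\le C\int_{-s_0}^{s_0}R(s)\,ds$$
for every $s_0>0$. Hence $I(0)\le CR(0)=0$, a contradiction. $\square$

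*Remark 3.3.* Moments cannot detect an error $q$ which changes sign rapidly. The proof shows that such an error, if it cost no energy, could be split into two parts, one of which violates the minimax property. We used $n\ge2$ in Step 4, and $n\le3$ in the bound $|x-y|K(x,y)\le C$. The proof gives no explicit value of $N$.

## 4. CONVERGENCE RATES FOR GROUND STATES

We first reduce the error estimate to two inequalities. We may assume that $\varepsilon\le t_0/2$ in Theorem 3.2. That theorem remains true if $N$ is increased.

**Lemma 4.1.** *Let $u=K\zeta$ be $(k,M)$-stable, and let $N,\varepsilon$ be as in Theorem 3.2. Let $u_h=K_h\zeta_h$ be a critical point in $V_h$, with $h$ small and $|u_h-u|_\infty\le\varepsilon$. Suppose that, for some $\Lambda\ge1$,*
$$J(u_h)\le J_h^*(\zeta)+C_1h^4, \tag{4.1}$$
$$|\ell_N(u_h)-\ell_N(u)|^2\le C_1\Lambda\big(D(\zeta_h)^++h^4\big). \tag{4.2}$$
*Then, with $C$ depending on $k$, $M$ and $C_1$,*
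$$|u_h-u|_2+|\zeta_h-\zeta|_1\le C\Lambda\delta_h,\qquad\|u_h-u\|\le\min_{v\in V_h}\|u-v\|+C(\Lambda\delta_h)^{5/6}. \tag{4.3}$$

*Proof.* Put $q=\zeta_h-\zeta$. We have $J(u_h)=J^*(\zeta_h)+\frac12\int\zeta_hE_h\zeta_h$ and $J_h^*(\zeta)=J(u)+\frac12\int\zeta E_h\zeta$. Since $E_h\ge0$, (4.1) gives
$$D(\zeta_h)\le-\int qE_h\zeta+C_1h^4. \tag{4.4}$$
From $u_h-u=Kq-E_h\zeta_h$ we get $|u_h-u|_2\le C(|q|_1+h^2)$.

Since $|u|\le CK1$, there is a fixed compact set $\Omega_0\subset\Omega$ outside which $|u|<t_0/2$. There $|q|\le C|u_h-u|$. Use Proposition 1.2(c) on $\Omega_0$ and Proposition 1.2(b) outside it. Then (4.4) becomes
$$D(\zeta_h)\le C\delta_h|q|_1+Ch^4 .$$
Also $|u_h-K\zeta_h|_1\le Ch^2$. So Theorem 3.2 and (4.2) give $|q|_1^2\le C\Lambda(\delta_h|q|_1+h^4)$. This proves the first estimate.

For the second, $K_h\zeta$ is the orthogonal projection of $u$ onto $V_h$, and
$$\|u_h-K_h\zeta\|\le\|Kq\|\le C|q|_{6/5}\le C|q|_1^{5/6}.\qquad\square$$

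Let $J_\tau$ and $\Phi_\tau$ correspond to the weight $a_\tau$, and put $m(\tau)=\inf_{H\setminus\{0\}}\Phi_\tau$. For $b\in\mathbb R^N$, let $\tau+b$ denote the result of adding $b$ to the first $N$ coordinates. Define
$$\Lambda_N(\tau)=1+\sup_{0<|b|\le1/4}\frac{\big(2m(\tau)-m(\tau+b)-m(\tau-b)\big)^+}{|b|^2}.$$

**Lemma 4.2.** *The following hold, with constants depending on $N$.*

(a) *$\mathbb P(\Lambda_N>\lambda)\le C/\lambda$. The same bound holds when $\tau_1,\dots,\tau_N$ are random and the other coordinates are fixed.*

(b) *If $u$ is a ground state of $J_\tau$ and $v$ is a peak of $J_\tau$ with $\|v\|\le R$, then*
$$|\ell_N(v)-\ell_N(u)|^2\le C(R)\,\Lambda_N(\tau)\,\big(J_\tau(v)-m(\tau)\big).$$

*Proof.* Let the first $N$ coordinates range over $[-2,2]^N$, so that $a_\tau$ is still a weight. Let $v$ be a peak of $J_\tau$ with $\|v\|\le R$. We have $J_{\tau+b}(sv)=J_\tau(sv)-b\cdot\ell_N(sv)$. By (2.1), the maximizing $s$ is bounded. For bounded $s$, $|\ell_N(sv)-\ell_N(v)|\le C|s-1|$. So (2.2) gives
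$$m(\tau+b)\le\Phi_{\tau+b}(v)\le J_\tau(v)-b\cdot\ell_N(v)+C|b|^2. \tag{4.5}$$

(a) Taking $v=u$ shows that $g=C(\tau_1^2+\dots+\tau_N^2)-m$ has a supporting plane at each point of $[-2,2]^N$. So $g$ is convex and bounded, and the measure $\Delta g$ has bounded mass on $[-\frac32,\frac32]^N$. Let $\mathcal M$ be its maximal function over balls of radius at most $\frac12$.

Fix $\tau\in T$ and let $\tilde g\ge0$ be $g$ minus a supporting plane at $\tau$. By Green's formula, the mean of $\tilde g$ over a ball of radius $r\le\frac12$ about $\tau$ is at most $Cr^2\mathcal M(\tau)$. By convexity, the maximum of $\tilde g$ over the ball of radius $r/2$ is at most $2^N$ times this mean. Hence $\Lambda_N\le C(1+\mathcal M)$. The weak type inequality for $\mathcal M$ and Fubini's theorem prove (a).

(b) Apply (4.5) to $u$ and $-b$, and use the definition of $\Lambda_N$. For $|b|\le\frac14$ we get
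$$m(\tau+b)\ge m(\tau)-b\cdot\ell_N(u)-C\Lambda_N|b|^2 .$$
Together with (4.5) for $v$, this gives
$$b\cdot\big(\ell_N(v)-\ell_N(u)\big)\le J_\tau(v)-m(\tau)+C\Lambda_N|b|^2 .$$
Choose $b=(\ell_N(v)-\ell_N(u))/(C'\Lambda_N)$ with $C'$ large. $\square$

**Theorem 4.3.** *Let $\Omega$, $f$, $V_h$ and $a_\tau$ be as in Section 1. There are $N$, $h_0>0$ and $C$ with the following properties.*

(a) *The function $\Lambda=\Lambda_N$ satisfies $\mathbb P(\Lambda>\lambda)\le C/\lambda$, also when only $\tau_1,\dots,\tau_N$ are random. In particular $\Lambda<\infty$ almost surely.*

(b) *If $\Lambda(\tau)<\infty$, then $J_\tau$ has exactly one positive ground state $u=K\zeta$. For $0<h\le h_0$, every ground state $u_h=K_h\zeta_h$ in $V_h$ satisfies, after a possible change of sign,*
$$|u_h-u|_2+|\zeta_h-\zeta|_1\le C\Lambda(\tau)\,h^2|\log h|^2,$$
$$\|u_h-u\|\le Ch+C\big(\Lambda(\tau)\,h^2|\log h|^2\big)^{5/6}.$$

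(c) *For any measurable choice of $(u_h,\zeta_h)$, with the sign as in* (b),
$$\int_T\|u_h-u\|\,d\mathbb P\le Ch,\qquad\int_T\big(|u_h-u|_2+|\zeta_h-\zeta|_1\big)\,d\mathbb P\le Ch^2|\log h|^3 .$$

*Proof.* All ground states are $(1,M)$-stable with one constant $M$. Take $\varepsilon$ and $N$ from Theorem 3.2.

We claim that, after increasing $N$, there is $\eta>0$ with the following property. For any weight, any positive ground state $u$, and any ground state $u_h$ in $V_h$ with $0\le h\le\eta$,
$$|\ell_N(u_h)-\ell_N(u)|\le\eta\quad\Longrightarrow\quad\min_\pm|u_h\mp u|_\infty\le\varepsilon. \tag{4.6}$$
Otherwise there is a sequence of counterexamples with $N\to\infty$ and $\eta\to0$. By Lemma 2.2 and Proposition 1.2, along a subsequence $u\to\bar u$ and $u_h\to\bar w$ uniformly. The limit $\bar u$ is nonzero, nonnegative and superharmonic, so it is positive. All moments of $F(\bar w)-F(\bar u)$ vanish, so $|\bar w|=\bar u$. Since $\bar w$ is continuous, $\bar w=\pm\bar u$. This contradiction proves (4.6).

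Fix this $N$. Part (a) is Lemma 4.2(a).

Let $\Lambda(\tau)<\infty$, and let $u$ and $u'=K\zeta'$ be positive ground states. By Lemma 4.2(b), $\ell_N(u')=\ell_N(u)$. Since both are positive, (4.6) gives $|u'-u|_\infty\le\varepsilon$. As $D(\zeta')=0$, Theorem 3.2 gives $\zeta'=\zeta$. So the positive ground state is unique.

Now let $u_h=K_h\zeta_h$ be a ground state in $V_h$. Apply (2.4) to the pair $(u,\zeta)$ and the operator $K_h$. Here $A-B=\int\zeta E_h\zeta=O(h^2)$, so
$$J(u_h)\le\Phi(K_h\zeta)\le J_h^*(\zeta)+Ch^4 .$$
This is (4.1). It also gives $D(\zeta_h)\le Ch^2$.

Next apply (2.4) to the pair $(u_h,\zeta_h)$ and the operator $K$. Again $A-B=O(h^2)$. If $v=sK\zeta_h$ is the peak on the ray of $K\zeta_h$, then
$$0\le J(v)-m(\tau)\le D(\zeta_h)+Ch^4-c(s-1)^2 .$$
In particular $s$ is bounded, and $|F(v)-F(u_h)|_1\le C(|s-1|+h^2)$. Lemma 4.2(b) now gives (4.2). Both (4.1) and (4.2) are unaffected by a change of sign of $u_h$.

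If $\Lambda\delta_h$ is smaller than a suitable constant, then $h\le\eta$ and the left side of (4.2) is at most $C\Lambda h^2\le\eta^2$. By (4.6), Lemma 4.1 applies to $u_h$ or to $-u_h$. If $\Lambda\delta_h$ is not that small, (4.3) follows from the uniform bounds of Lemma 2.2. Since $\|E_h\zeta\|\le Ch$, (b) is proved.

Finally, (a) gives $\int\Lambda^{5/6}d\mathbb P\le C$ and $\int\min(1,\Lambda\delta_h)\,d\mathbb P\le C\delta_h|\log h|$. The errors are uniformly bounded, so (c) follows. $\square$

*Remark 4.4.* **(a)** Suppose that $f(x,\cdot)$ jumps by at least $\kappa>0$ at the height $t=\varphi(x)$, for $x\in\omega\subset\Omega$. Where $u$ and $u_h$ lie strictly on opposite sides of $\varphi$, we have $|\zeta_h-\zeta|\ge\kappa/2$. Therefore
$$\big|\{x\in\omega:(u-\varphi)(u_h-\varphi)<0\}\big|\le C\kappa^{-1}\Lambda h^2|\log h|^2 .$$
This estimate of the free boundary holds whatever its singularities are.

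**(b)** Part (b) of the theorem is deterministic. Its only hypothesis is a one-sided bound on the second differences of the least energy in $N$ parameters.

**(c)** By (4.3), for almost every weight the $H^1$ error exceeds the best approximation error by only $o(h)$.

## 5. CONVERGENCE RATES FOR LOCAL MINIMAX POINTS

We turn to the saddle points characterized in [18, Theorem 2.16]. Let $L\subset H\cap C(\bar\Omega)$ be finite dimensional, for instance the span of critical points already found. In this section constants may depend on the weight and on the critical point.

**Definition 5.1.** A critical point $u\notin L$ is a *local minimax point* with respect to $L$ if there is a map $P$, defined near $u$ in $H$ and continuous at $u$, such that

- $P(u)=u$,
- $P(w)$ is a local maximum point of $J$ on $[L,w]$, and
- $J(P(w))\ge J(u)$.

Its peak is *nondegenerate* if there are $\rho>0$ and $0\le W\in L^\infty$ such that $aF(x,t)-\frac12W(x)t^2$ is convex on $|t-u(x)|\le\rho$ for almost every $x$, and
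$$Q(y):=\|y\|^2-\int Wy^2<0\qquad\text{for }0\ne y\in[L,u]. \tag{5.1}$$

For smooth $f$, this says that the Hessian is negative definite on $[L,u]$. It imposes nothing in the other directions, and upward jumps of $f$ do not obstruct it.

**Theorem 5.2.** *Let $\Omega$, $f$, $V_h$ and $a_\tau$ be as in Section 1. For almost every $\tau$ the following holds. Let $u=K\zeta$ be any local minimax point of $J_\tau$ with a nondegenerate peak, with respect to any $L$. Then, for small $h$, there are critical points $u_h=K_h\zeta_h$ in $V_h$ such that*
$$\|u_h-u\|\le Ch,\qquad|u_h-u|_2+|\zeta_h-\zeta|_1\le Ch^2|\log h|^2 .$$

*Proof.* Put $Y_0=[L,u]$. Closeness of subspaces means closeness of bases.

*Step 1. Concavity.* Let $(v,\xi)$ be a pair, with $v$ and $v+z$ within distance $r_0$ of $u$ in $H$. Outside a set of measure $O(r_0^2)$, both functions are within $\rho$ of $u$ pointwise. Use the convexity of $aF-\frac12Wt^2$ there, and the convexity of $F$ on the remaining set. With Hölder's and Sobolev's inequalities, this gives
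$$J(v+z)\le J(v)+\langle v-K\xi,z\rangle+\tfrac12Q(z)+Cr_0\|z\|^2 .$$
Fix $r_0$ small. By (5.1), for every subspace $Y$ close to $Y_0$ and $z=d+y$ with $y\in Y$,
$$J(v+d+y)\le J(v)+\langle v-K\xi,d+y\rangle+C\|d\|^2-c\|y\|^2. \tag{5.2}$$
Thus $J$ is strongly concave along $Y$ near $u$. The same is true for all weights uniformly close to $a$, with $W$ multiplied by a constant close to $1$.

In particular, $P(w)$ is the only maximum point of $J$ on $[L,w]$ near $u$. It follows that $P$ is continuous near $u$, and that $P=u$ on $Y_0$ near $u$.

*Step 2. Passage to parallel fibers.* Fix a small rational $r>0$. Let $Y$ be close to $Y_0$, let $w$ be close to $u$, and let $\Pi$ be the orthogonal projection onto $Y$. By Step 1, the map $y\mapsto\Pi(P(w+y)-w)$ sends $\{y\in Y:\|y\|\le r\}$ into itself. By Brouwer's theorem it has a fixed point $y$. The vector $P(w+y)-(w+y)$ lies in $[L,w+y]$, where $\Pi$ is injective, so it is zero. Hence
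$$\Psi(w):=\max_{y\in Y,\ \|y\|\le r}J(w+y)\ge J(u)=\Psi(u). \tag{5.3}$$
So (5.3) holds on a closed ball $\mathcal B\subset H$ of diameter less than $r/2$ which has $u$ in its interior.

We choose $\mathcal B$ and $Y\subset C_c^\infty(\Omega)$ from countable families fixed in advance, with $Y$ close to $Y_0$ in both $H$ and $L^\infty$. Since $r$ is small, we may assume that $|y|_\infty\le\rho/4$ in (5.3).

*Step 3. The exceptional set.* For each of the countably many triples $(Y,\mathcal B,r)$, put $\tilde m(\tau)=\inf_{\mathcal B}\Psi_\tau$, and fix $N$. Consider the set of $\tau$ such that $b\mapsto\tilde m(\tau+b)$ is concave up to a quadratic function near $b=0$, but its second difference quotients at $0$ are unbounded. This set is Borel. It is null by Fubini's theorem and Alexandrov's theorem [9], which states that a concave function has a second order expansion almost everywhere. We discard the union of these sets over all triples and all $N$.

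Let $w\in\mathcal B$, and let $v=w+y$ be the maximizer in (5.3). By strong concavity,
$$\Psi_{\tau+b}(w)\le J_\tau(v)-b\cdot\ell_N(v)+C|b|^2 .$$
The same holds with $\tau$ replaced by nearby parameters. So $b\mapsto\tilde m(\tau+b)$ is concave up to a quadratic function near $0$. As $\tau$ was not discarded, the proof of Lemma 4.2(b) applies. For each $N$ it gives a constant $C_N$ with
$$|\ell_N(v)-\ell_N(u)|^2\le C_N\big(J(v)-J(u)\big). \tag{5.4}$$

We deduce that if $w_j\in\mathcal B$ and $\Psi(w_j)\to J(u)$, then the maximizers $v_j$ converge to $u$ in $H$. By (5.4), any weak limit $v$ satisfies $F(v)=F(u)$. So $|v|=|u|$, and $\|v\|=\|u\|$. The function $z=(u-v)/2$ equals $0$ or $u$ at almost every point. Therefore
$$\|z\|^2=\langle u,z\rangle=\int\zeta z\le C\big(\|z\|^{\sigma+1}+\|z\|^{p+1}\big).$$
Since $\|z\|\le r$ is small, $z=0$. Finally $J(v_j)\to J(u)$ gives $\|v_j\|\to\|u\|$, so the convergence is strong.

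*Step 4. The dual inequality.* Let $Y_h$ be the orthogonal projection of $Y$ onto $V_h$, which is $Y$ itself for $h=0$. By Proposition 1.2(b), $Y_h\to Y$ in $H$ and in $L^\infty$.

Let $(w,\xi)$ be a pair with $|w-u|_\infty\le\rho$ and $|K_h\xi-u|_\infty\le\rho/2$. Let $y\in Y_h$ with $\|y\|\le r$, and put $v=K_h\xi+y$. For small $h\ge0$,
$$aF(v)\ge aF(w)+\xi(v-w)+\tfrac12W(v-w)^2 .$$
Integrating and using (5.1), we get
$$J(K_h\xi+y)\le J_h^*(\xi)+\int Wy\,(w-K_h\xi)-c\|y\|^2. \tag{5.5}$$
For $h=0$, (5.3) and (5.5) show that $u$ is $(k,M)$-stable for some $M$. Here $k=\dim Y$ and $g_i=Wy_i$ for a basis $(y_i)$ of $Y$.

*Step 5. The discrete minimax point.* Define $\Psi_h$ as in (5.3), with $Y_h$ in place of $Y$. Let $w_h$ minimize $\Psi_h$ on $V_h\cap\mathcal B$, and let $u_h=w_h+y_h$ be the corresponding maximizer. By (5.5) for the pair $(u,\zeta)$,
$$J(u_h)\le\Psi_h(K_h\zeta)\le J_h^*(\zeta)+Ch^4 .$$
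This is (4.1).

Since $\Psi_h\to\Psi$ uniformly on $\mathcal B$, we get $\Psi(w_h)\to J(u)$. By Step 3, the maximizers defining $\Psi(w_h)$ tend to $u$. By strong concavity their distance from $u_h$ tends to $0$. So $u_h\to u$ in $H$. For small $h$, therefore, $\|y_h\|<r$ and $u_h$ is interior to $\mathcal B$.

By Proposition 1.2(d), there is a pair $(u_h,\zeta_h)$ such that $z=u_h-K_h\zeta_h$ is orthogonal to $Y_h$. For small $s>0$, minimality and (5.2) give
$$J(u_h)\le\Psi_h(u_h-sz)\le J(u_h)-s\|z\|^2+Cs^2\|z\|^2 .$$
So $z=0$, and $u_h$ is a critical point in $V_h$. By Lemma 2.2(a) and Proposition 1.2, $u_h\to u$ uniformly and $K\zeta_h\to u$ in $H$ and in $L^\infty$.

*Step 6. Conclusion.* Let $v=K\zeta_h+y$ be the maximizer defining $\Psi(K\zeta_h)$. Apply (5.5), with the operator $K$, to the pair $(u_h,\zeta_h)$. Since $|u_h-K\zeta_h|_2\le Ch^2$,
$$0\le J(v)-J(u)\le D(\zeta_h)+Ch^4-c\|y\|^2 .$$
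Also $|F(v)-F(u_h)|_1\le C(\|y\|+h^2)$. So (5.4) gives (4.2), and Lemma 4.1 completes the proof. $\square$

*Remark 5.3.* **(a)** Suppose $L=\{0\}$ and $f(x,t)=f_1(x)f_2(t)$, as in the example of [18]. Then every peak in Definition 5.1 is nondegenerate. The sets $\{u=t\}$, $t\ne0$, are null, because $\Delta u=0$ almost everywhere on them while $\zeta\ne0$. So $f$ is continuous at $u(x)$ for almost every $x$. Take $W=\sigma af(x,|u|-\rho)/(|u|-\rho)$ where $|u|>\rho$, and $W=0$ elsewhere. The required convexity follows from (f1), and $\int Wu^2\to\sigma\|u\|^2$ as $\rho\to0$. For $L\ne\{0\}$, nondegeneracy of the peak remains an assumption.

**(b)** Theorem 4.3 applies to every discrete ground state. Theorem 5.2 applies to the discrete minimax points constructed in Step 5, and makes no claim about other discrete critical points near $u$.
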